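# Parallel Majorization Minimization with Freely Chosen Local Surrogates: Θ(log κ) Iterations for Least Squares from Generic Starting Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaganovsky, Odinaka, Carlson and Carin accelerate parallel majorization-minimization by requiring a separable convex surrogate to bound the objective only on a domain that changes at each iteration. We determine the limit of this idea for least squares, when surrogates and convex domains may be chosen with full knowledge of the objective. For every strictly convex problem with condition number $\kappa$, at most $41\ln\kappa+2$ iterations reach the *exact* minimizer from any point where no block of the gradient vanishes. The bound also holds near any nondegenerate local minimizer of a twice continuously differentiable nonconvex objective. Conversely, for every block size there are problems on which all choices of surrogates and domains need $\Omega(\log\kappa)$ iterations to halve the optimality gap, from an open set of starting points. With scalar blocks, globally valid surrogates need $\Omega(\sqrt\kappa)$ iterations on these problems, so restricting the domain gives an exponential gain. The upper bounds count iterations only: we do not give an efficient rule for choosing the surrogates.

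## 1 Introduction

Our subject is the unconstrained minimization of a twice continuously differentiable function

$$\mathcal C(\theta)=\sum_{m=1}^M f_m(\theta^Tx_m)+R(\theta),\qquad \theta=[\theta^1;\dots;\theta^K]\in\mathbb R^p, \tag{1}$$

by $K$ processors, each holding one block $\theta^k$. The central case is least squares, where $f_m(z)=\frac12(z-y_m)^2$, $R=0$, and the Hessian $A=\sum_m x_mx_m^T$ is positive definite with condition number $\kappa$.

*Majorization-minimization* (**MM**) repeatedly minimizes a tangent upper bound on $\mathcal C$ (Lange et al., 2000). When the bound is a sum over blocks, as in De Pierro (1995), the processors can work independently and the objective still decreases. We call this *parallel MM* (**PMM**). Jacobson and Fessler (2007) allowed bounds that hold only on an iteration-dependent domain. Kaganovsky et al. (2016) combined such domains with separability, gave an asymptotic convergence result, and observed a speed-up by a factor of about five. We ask how large the speed-up can be.

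The guarantees we know for related methods resemble those of gradient descent. Surrogates with smooth approximation error give $O(\kappa\log(1/\epsilon))$ iterations (Mairal, 2015). Streeter (2023) and Lyu and Li (2020) obtain sublinear stationarity rates for MM with trust regions. For per-coordinate step sizes, Kunstner et al. (2023) obtain $O(\sqrt p\,\kappa_*\log(1/\epsilon))$ accepted steps, where $\kappa_*$ is the condition number after the best fixed diagonal scaling. They also observe that varying the scaling can beat the best fixed one.

On quadratics, Chebyshev step sizes give $O(\sqrt\kappa\log(1/\epsilon))$ iterations (Young, 1953). Classical exact termination uses one step per distinct eigenvalue; see Mudrik et al. (2026) for a minimum-time view of such counts. Nesterov's (2004) lower bound of order $\sqrt\kappa$ uses a chain in which most initial partial derivatives vanish. Our results show that, for PMM with restricted domains, this obstruction disappears under arbitrarily small random perturbations of the starting point.

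We prove the following.

- **Upper bound.** For strictly convex least squares, suitable surrogates and convex domains reach the minimizer in $41\ln\kappa+2$ iterations whenever no block of the initial gradient is zero (Theorem 3.4). The bound is independent of the dimension and the partition. It also holds locally at nondegenerate minimizers of (1) (Corollary 3.5).
- **Matching lower bound.** For every block size, an explicit problem forces $\Omega(\log\kappa)$ iterations from an open set of starting points, whatever the surrogates and domains (Theorem 4.2).
- **The role of the domain.** On this problem with scalar blocks, product domains need $\Omega(\sqrt\kappa)$ iterations. Domains of the form used by Kaganovsky et al., with nonquadratic surrogates, attain $\Theta(\log\kappa)$ from generic points of the same open set. They also attain the general least-squares upper bound when the data directions are dense enough (Sec. 5).

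The construction behind Theorem 3.4 uses the spectral decomposition of the Hessian and solves convex programs as hard as (1). It identifies what the framework permits and is not a practical solver. We have not optimized the constants.

## 2 Parallel Majorization Minimization with Restricted Domains

### 2.1 Overview of the Framework

Write $g=\nabla\mathcal C$. Superscripts $k$ denote blocks, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_A^2=u^TAu$.

**Definition** A move $\theta\to\theta+\Delta$ is a **PMM step** if there are a convex set $\Omega$ and a differentiable convex function $\mathcal S(u)=\sum_k\mathcal S_k(u^k)$ on $\mathbb R^p$ such that

1. $\theta\in\operatorname{Int}\Omega$ and $\theta+\Delta\in\Omega$;
2. $\mathcal S\ge\mathcal C$ on $\Omega$, with $\mathcal S(\theta)=\mathcal C(\theta)$ and $\nabla\mathcal S(\theta)=g(\theta)$;
3. $\mathcal S_k(\theta^k+\Delta^k)\le\mathcal S_k(\theta^k)$ for every $k$.

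The step is **exact** if $\theta+\Delta$ is the unique minimizer of $\mathcal S$ on $\mathbb R^p$.

In Algorithms 2.1–2.2 of Kaganovsky et al., each processor minimizes its own $\mathcal S_k$, and the combined step is shortened until it ends in $\Omega$. By convexity this is a PMM step, even if the block problems only decrease their surrogates. The definition does not cover joint minimization of $\mathcal S$ subject to a non-product constraint $\Omega$, which couples the processors.

Conditions 1–3 and convexity give

$$\mathcal C(\theta+\Delta)\le\mathcal C(\theta),\qquad g^k(\theta)^T\Delta^k\le0\quad\text{for all }k. \tag{2}$$

Theorem 4.2 uses only (2). All our upper bounds use exact steps.

### 2.2 Realizing a Prescribed Step

Call $\theta\to\theta+\Delta$ **aligned** if it strictly decreases $\mathcal C$ and $\operatorname{sign}\Delta_i=-\operatorname{sign}g_i(\theta)$ for every coordinate $i$. Define the box

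$$B(\Delta)=\{\delta:\ \delta_i=\tau_i\Delta_i,\ 0\le\tau_i\le2\}.$$

**Lemma 2.1** *Let $\theta\to\theta+\Delta$ be aligned, and let $\Gamma$ be a compact convex set containing $0$ and $\Delta$. Suppose that*

$$\mathcal C(\theta+\delta)<\mathcal C(\theta)\qquad\text{for all nonzero }\delta\in\Gamma\cap B(\Delta). \tag{3}$$

*Then the move is an exact PMM step for every partition into blocks. Any sufficiently small convex neighborhood of $\theta+\Gamma$ can serve as its domain.* (Proof in Supplement A.)

If $\mathcal C$ is convex, (3) holds when $\Gamma$ is the segment from $0$ to $\Delta$. Every aligned step is then an exact PMM step.

## 3 Convergence in Logarithmically Many Iterations

We allow a small departure from a quadratic, so that the result transfers to nonconvex objectives.

**Assumption A** The function $\mathcal C\in C^2(\mathbb R^p)$ satisfies $\|\nabla^2\mathcal C(u)-A\|\le\mu/1000$ for all $u$, where $A$ is symmetric with spectrum in $[\mu,L]$ and $\mu>0$. We put $\kappa=L/\mu$.

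This assumption is in force in Lemmas 3.1–3.3, and we translate the minimizer to $0$.

It is convenient to let coordinates with zero gradient move freely. A **relaxed step** $u\rightsquigarrow v$ is a move with $\mathcal C(v)<\mathcal C(u)$ such that $g_i(u)(v_i-u_i)<0$ whenever $g_i(u)\ne0$. The relaxation costs no iterations.

**Lemma 3.1** *If $u_0\rightsquigarrow\cdots\rightsquigarrow u_T$ and $g(u_0)$ has no zero entry, then $u_T$ can be reached from $u_0$ by $T$ aligned steps.*

A target that violates the sign constraints can be reached by overshooting it and coming back.

**Lemma 3.2** *Suppose $c:=\max\{\mathcal C(v),\mathcal C(w)\}<\mathcal C(u)$, and that*

$$g_i(u)(w_i-u_i)<0\quad\text{and}\quad g_i(u)(w_i-v_i)<0\qquad\text{whenever }g_i(u)\neq0.$$

*Then $u\rightsquigarrow w'\rightsquigarrow v$ for some $w'$ with $\mathcal C(w')=\frac12(c+\mathcal C(u))$.*

The key lemma concerns a long gradient step. An error in its endpoint can be accommodated by a smaller change in its starting point. Let $V_\lambda$ be the span of the eigenvectors of $A$ with eigenvalues at most $\lambda$, and put

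$$\|e\|_\lambda^2=\|e\|^2+\|e\|_A^2/\lambda.$$

**Lemma 3.3** *Let $0\ne\bar u\in V_\lambda$, $d=-A\bar u/\lambda$ and $h=\|d\|$. Let $v=\bar u+d+r$ with $\|r\|_\lambda\le h/6$. Then $v$ can be reached in two relaxed steps from some $u$ with $\|u-\bar u\|_\lambda\le h/11$. Each step lowers $\mathcal C$ by more than $0.003\lambda h^2$. If $\lambda=L$, one can take $u=\bar u$.*

The point $u$ solves an equation built from the minmod limiter of numerical conservation laws (see Roe, 1986). The equation makes the gradient vanish wherever the two sign requirements of Lemma 3.2 conflict. We apply Lemma 3.3 backward in time, as in a shadowing argument, along an ideal trajectory that removes one band of the spectrum per stage.

**Theorem 3.4 (Exact termination)** *Under Assumption A, fix any partition and any $\theta^{(0)}$ with $g^k(\theta^{(0)})\ne0$ for all $k$. Then at most $41\ln\kappa+2$ exact PMM steps lead from $\theta^{(0)}$ to the minimizer.*

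**Corollary 3.5 (Nonconvex objectives)** *Let $\mathcal C\in C^2$ have a local minimizer $\theta^*$ whose Hessian is positive definite with condition number $\kappa$. From every point sufficiently close to $\theta^*$ at which no block gradient vanishes, at most $41\ln\kappa+2$ exact PMM steps lead to $\theta^*$.*

Proofs for this section are in Supplement B.

**Remark** Some condition on $\theta^{(0)}$ is necessary, because an exact step cannot move a block with zero gradient. On Nesterov's chain, only one new coordinate moves per iteration. Under Assumption A, the excluded points form a null set.

For scalar blocks, the proof also shows that strictly monotone gradient descent with suitable positive per-coordinate step sizes terminates in $O(\log\kappa)$ steps under the hypotheses of Theorem 3.4.

## 4 A Matching Lower Bound

Fix a block size $b\ge1$ and let $n=16^q$ with $q\ge2$. There are $n-1$ blocks $\theta^i=(\alpha_i,\zeta_i)\in\mathbb R\times\mathbb R^{b-1}$. With $\alpha_0=\alpha_n=0$, define

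$$\begin{aligned}\mathcal C(\theta)&=\frac12\sum_{m=1}^n(\alpha_m-\alpha_{m-1}-y_m)^2+\frac12\sum_{i=1}^{n-1}\|\zeta_i\|^2,\\ y_m&=\sum_{j=1}^q4^j\cos\frac{\pi(m-1/2)}{16^j}.\end{aligned} \tag{4}$$

The Hessian $A$ has eigenvalues $4\sin^2(\pi j/2n)$ for $1\le j<n$, together with $1$ if $b>1$. Hence $\kappa=\cot^2(\pi/2n)=\Theta(n^2)$.

The cosine vectors in (4) are orthogonal. Each has sum zero and squared norm $n/2$. Therefore $\min\mathcal C=0$ and

$$2\mathcal C(\theta)=\|\theta-\theta^*\|_A^2,\qquad \frac{n^2}2\le\|\theta^*\|_A^2=\|y\|^2\le\frac{8n^2}{15}. \tag{5}$$

The labels sample a Weierstrass-type series, which oscillates at every scale. Until a scale has been fitted, its oscillation forces frequent sign changes in the gradient. By (2), these prevent a step from fitting much coarser scales. A stopping-time decomposition in the manner of Calderón and Zygmund (1952) makes this precise, even when the method concentrates its effort on part of the chain.

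**Lemma 4.1** *On problem (4), every PMM step $\theta\to\theta^+$ with $\|\theta\|_A\le n/512$ satisfies*

$$\|\theta^+\|_A\le2^{18}\max\{\|\theta\|_A,\sqrt n\}.$$

**Theorem 4.2 (Lower bound)** *On problem (4), let every block of $\theta^{(0)}$ have norm at most $1$. Then every sequence of PMM steps satisfies*

$$\mathcal C(\theta^{(t)})\ge(1-12n^{-1/4})\,\mathcal C(\theta^{(0)})\qquad\text{for all }t\le\tfrac1{72}\log_2n.$$

Proofs are in Supplement C.

Let $T_b(\kappa)$ be the least number of PMM steps that suffices to reach the minimizer from almost every point, on every least-squares problem with blocks of size $b$ and condition number at most $\kappa$. Apply Theorem 4.2 with the largest admissible $n\le\sqrt\kappa$. Together with Theorem 3.4, this gives

$$T_b(\kappa)=\Theta(\log\kappa)\qquad(\kappa\to\infty),$$

with constants independent of $b$. The same holds if we only ask to halve the optimality gap.

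## 5 The Shape of the Majorization Domains

Both the shape of the domain and the use of nonquadratic surrogates matter.

**Proposition 5.1** *Consider (4) with $b=1$ and $\theta^{(0)}\in[-1,1]^{n-1}$. Halving $\mathcal C$ requires*

*(a) $\Omega(\sqrt\kappa)$ PMM steps if every domain is a product of intervals, for example $\mathbb R^p$;*

*(b) $\Omega(\kappa)$ PMM steps, for any domains, if every surrogate is quadratic and every step moves toward its minimizer without passing it.*

On least squares, the Jensen surrogates of Kaganovsky et al. are quadratic, so (b) applies to them. Their domains are intersections of **data slabs**,

$$\Omega=\{u:\ a_m^-\le x_m^Tu\le a_m^+\text{ for all }m\}. \tag{6}$$

With other surrogates, these domains already attain the optimal order on (4). The construction is a perturbation of cyclic reduction (Hockney, 1965).

**Theorem 5.2** *Consider (4) with $b=1$. From every point outside a finite union of hyperplanes, $\log_2n$ exact PMM steps with domains of the form (6) reach the minimizer.*

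Data slabs also suffice when the data directions are dense enough.

**Proposition 5.3** *Consider a strictly convex least-squares problem. Suppose that $\|u-v\|_A\le10^{-3}/\kappa$ whenever $\|u\|_A=\|v\|_A=1$ and $(x_m^Tu)(x_m^Tv)\ge0$ for all $m$. Then Theorem 3.4 holds with domains of the form (6). For independent $x_m\sim N(0,\Sigma)$ with fixed $\Sigma\succ0$, the hypothesis holds almost surely for all sufficiently large $M$.*

Proofs are in Supplement D. We do not know whether data slabs give $O(\log\kappa)$ iterations for every data matrix.

## References

A. P. Calderón and A. Zygmund (1952). On the Existence of Certain Singular Integrals. *Acta Mathematica* 88:85–139.

A. R. De Pierro (1995). A Modified Expectation Maximization Algorithm for Penalized Likelihood Estimation in Emission Tomography. *IEEE Trans. Medical Imaging* 14(1):132–137.

R. W. Hockney (1965). A Fast Direct Solution of Poisson's Equation Using Fourier Analysis. *Journal of the ACM* 12(1):95–113.

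M. W. Jacobson and J. A. Fessler (2007). An Expanded Theoretical Treatment of Iteration-Dependent Majorize-Minimize Algorithms. *IEEE Trans. Image Processing* 16(10):2411–2422.

Y. Kaganovsky, I. Odinaka, D. Carlson and L. Carin (2016). Parallel Majorization Minimization with Dynamically Restricted Domains for Nonconvex Optimization. *AISTATS*, JMLR W&CP 51.

F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey (2023). Searching for Optimal Per-Coordinate Step-sizes with Multidimensional Backtracking. arXiv:2306.02527.

K. Lange, D. R. Hunter and I. Yang (2000). Optimization Transfer Using Surrogate Objective Functions. *Journal of Computational and Graphical Statistics* 9(1):1–20.

H. Lyu and Y. Li (2020). Block Majorization-Minimization with Diminishing Radius for Constrained Nonsmooth Nonconvex Optimization. arXiv:2012.03503.

J. Mairal (2015). Incremental Majorization-Minimization Optimization with Application to Large-Scale Machine Learning. *SIAM Journal on Optimization* 25(2):829–855.

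L. Mudrik, I. Kaminer and P. P. Khargonekar (2026). First-Order Optimization as Minimum-Time Control. arXiv:2608.13915.

Y. Nesterov (2004). *Introductory Lectures on Convex Optimization.* Kluwer.

P. L. Roe (1986). Characteristic-Based Schemes for the Euler Equations. *Annual Review of Fluid Mechanics* 18:337–365.

M. Streeter (2023). Universal Majorization-Minimization Algorithms. arXiv:2308.00190.

D. Young (1953). On Richardson's Method for Solving Linear Systems with Positive Definite Matrices. *Journal of Mathematics and Physics* 32:243–255.

# Supplementary Material

## A Proof of Lemma 2.1

For integers $N\ge1$, define

$$\psi_N(\tau)=\frac{\cosh(N(\tau-1))-\cosh N}{N\sinh N},$$

$$\mathcal S_N(\theta+\delta)=\mathcal C(\theta)+\sum_{\Delta_i\ne0}|g_i(\theta)\Delta_i|\,\psi_N(\delta_i/\Delta_i)+N\sum_{\Delta_i=0}\delta_i^2.$$

We have $\psi_N(0)=0$, $\psi_N'(0)=-1$ and $\psi_N'(1)=0$. Thus $\mathcal S_N$ is separable, strictly convex, tangent to $\mathcal C$ at $\theta$, and minimized at $\theta+\Delta$. It remains to prove majorization.

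Since $\psi_N''(\tau)\ge Ne^{-N\tau}$,

$$\psi_N(\tau)+\tau\ge\frac{e^{-N\tau}-1+N\tau}{N}\ge\frac13\min\{N\tau^2,|\tau|\}.$$

The first-order Taylor remainder of $\mathcal C$ is $O(\|\delta\|^2)$. Hence there is a fixed $\rho>0$ such that $\mathcal S_N(\theta+\delta)\ge\mathcal C(\theta+\delta)$ for $\|\delta\|\le\rho$ and all large $N$.

Suppose that for every large $N$ majorization fails at some $\delta_N$ within distance $1/N$ of $\Gamma$. A subsequence converges to some $\delta\in\Gamma$ with $\|\delta\|\ge\rho$. Now $\psi_N\ge-1/N$ everywhere, and $\psi_N\to\infty$ locally uniformly outside $[0,2]$. Since $\mathcal C(\theta+\delta_N)$ is bounded, it follows that $\delta\in B(\Delta)$ and $\mathcal C(\theta+\delta)\ge\mathcal C(\theta)$. This contradicts (3). ∎

## B Proofs for Section 3

**Proof of Lemma 3.1.** For $0<\epsilon<\mu/4$, the map $u\mapsto g(u)-\epsilon u$ is the gradient of a $\mu/4$-strongly convex function. It is therefore a bijection with a $4/\mu$-Lipschitz inverse. Set $u_0'=u_0$ and $u_T'=u_T$. For $t=T-1,\dots,1$, define $u_t'$ by

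$$g(u_t')=g(u_t)-\epsilon(u_{t+1}'-u_t').$$

Then $\|u_t'-u_t\|\le4\epsilon\|u_{t+1}'-u_t\|/\mu$. Backward induction gives $u_t'\to u_t$ as $\epsilon\to0$.

If $g_i(u_t)=0$, the defining equation gives the required sign identity in coordinate $i$. All other sign conditions, including those at $t=0$, are strict inequalities. So are the decreases of $\mathcal C$. They all persist for small $\epsilon$. ∎

**Proof of Lemma 3.2.** Let $I=\{i:g_i(u)\ne0\}$ and $\sigma_i=-\operatorname{sign}g_i(u)$. The set $I$ is nonempty because $u$ is not the minimizer. Put

$$\varphi(s)=\min\{\mathcal C(w'):\ \sigma_iw_i'\ge\sigma_iw_i+s\text{ for all }i\in I\}.$$

This function is finite and convex on $\mathbb R$, hence continuous. Also $\varphi(0)\le c$, and $\varphi(s)\to\infty$ as $s\to\infty$. Choose $s>0$ with $\varphi(s)=\frac12(c+\mathcal C(u))$, and let $w'$ attain the minimum.

For $i\in I$ we have $\sigma_i(w_i'-u_i)>0$, so $u\rightsquigarrow w'$. Optimality gives $g_i(w')=0$ off $I$ and $\sigma_ig_i(w')\ge0$ on $I$. Since $\sigma_i(v_i-w_i')<0$ on $I$, we also have $w'\rightsquigarrow v$. ∎

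**Proof of Lemma 3.3.** Write $\mathcal C(u)=\frac12\|u\|_A^2+E(u)$ and $\omega=10^{-3}$. We have $\nabla E(0)=0$, $\mu\le\lambda$ and $\mu\|\bar u\|\le\|A\bar u\|=\lambda h$. Hence

$$\|\nabla E(\bar u+\delta)\|\le\omega\lambda(h+\|\delta\|). \tag{7}$$

In particular, $|E(\bar u+\delta)-E(\bar u)|\le0.004\lambda h^2$ for $\|\delta\|\le2h$.

*Objective values.* Let $s\in\{1,\frac32\}$ and $\|\xi\|_\lambda\le0.24h$. From $\bar u$ to $\bar u+sd+\xi$, the quadratic part changes by

$$-s\lambda h^2+\tfrac12s^2\|d\|_A^2+\xi^T(sA-\lambda I)d+\tfrac12\|\xi\|_A^2.$$

Because $d\in V_\lambda$, we have $\|d\|_A^2\le\lambda h^2$ and $\|(sA-\lambda I)d\|\le\lambda h$. Thus

$$\mathcal C(\bar u+sd+\xi)-\mathcal C(\bar u)\le(-\tfrac38+0.24+0.0288+0.004)\lambda h^2\le-0.102\lambda h^2. \tag{8}$$

For $\|e\|\le h/11$, we have the opposite bound

$$\mathcal C(\bar u+e)-\mathcal C(\bar u)\ge-(\tfrac1{11}+0.004)\lambda h^2\ge-0.095\lambda h^2. \tag{9}$$

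*Choice of $u$.* Let $\Phi(e)$ be the entrywise median of the three vectors $0$, $d+e$ and $d+5e-2r$. Its $i$th entry is a continuous nondecreasing function of $e_i$ alone. Therefore

$$g(\bar u+e)+\lambda\Phi(e)=0 \tag{10}$$

is the optimality condition of a strongly convex function, and it has a solution $e$. Put $u=\bar u+e$.

The entry $\Phi_i(e)$ lies between $d_i+e_i$ and $d_i+5e_i-2r_i$. Hence

$$e_i(\Phi_i(e)-d_i)\ge\min\{e_i^2,\ 5e_i^2-2r_ie_i\}\ge e_i^2-r_i^2/4.$$

Equation (10) reads $Ae+\lambda(\Phi(e)-d)=-\nabla E(\bar u+e)$. Taking the inner product with $e$ and using (7) gives

$$\|e\|_\lambda^2\le\|r\|^2/4+\omega(h+\|e\|)\|e\|.$$

So $\tau=\|e\|_\lambda/h$ satisfies $\tau^2\le1/144+\omega(\tau+\tau^2)$, which forces $\tau\le1/11$.

*Choice of $w$.* Put $w=\bar u+\frac32d+\frac52e$. Then

$$w-u=\tfrac32(d+e),\qquad w-v=\tfrac12(d+5e-2r).$$

If $g_i(u)\ne0$, then $\Phi_i(e)=-g_i(u)/\lambda$ is nonzero. By the definition of the median, both $w_i-u_i$ and $w_i-v_i$ then have its sign. Since $\|\frac52e\|_\lambda\le0.24h$, estimate (8) applies to both $w$ and $v$. Together with (9), it gives

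$$\mathcal C(u)-\max\{\mathcal C(v),\mathcal C(w)\}\ge0.007\lambda h^2.$$

Lemma 3.2 now supplies the two steps and their decreases.

*The case $\lambda=L$.* Put $u=\bar u$, $d'=-g(\bar u)/L$ and $r'=r+d-d'$, so that $v=u+d'+r'$. Define

$$w_i=u_i+\tfrac32d_i'+|r_i'|\operatorname{sign}d_i'.$$

Whenever $d_i'\ne0$, both $w_i-u_i$ and $w_i-v_i$ have its sign. By (7), $\|d'-d\|\le\omega h$. Hence $w=\bar u+\frac32d+\xi$ with

$$\|\xi\|_L\le\sqrt2\,\|\xi\|\le\sqrt2\,(\tfrac16+\tfrac52\omega)h\le0.24h.$$

Estimate (8) and Lemma 3.2 apply as before. ∎

**Proof of Theorem 3.4.** Orthogonal changes of variables within the blocks preserve Assumption A and the notion of an exact PMM step. We may therefore assume that $g(\theta^{(0)})$ has no zero entry.

Let $\lambda_t=L/1.05^t$, and let $P_t$ be the orthogonal projection onto $V_{\lambda_t}$. Define

$$\bar u_0=\theta^{(0)},\qquad d_t=-A\bar u_t/\lambda_t,\qquad h_t=\|d_t\|,\qquad\bar u_{t+1}=P_{t+1}(\bar u_t+d_t).$$

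Let $T$ be the first index with $\bar u_T=0$. Since $V_\lambda=\{0\}$ for $\lambda<\mu$,

$$T\le\frac{\ln\kappa}{\ln1.05}+1\le20.5\ln\kappa+1.$$

No eigencomponent of $\bar u_t$ grows in absolute value, so $h_{t+1}\le1.05h_t$.

The truncation error $\xi_t=\bar u_{t+1}-\bar u_t-d_t$ involves only eigenvalues $a\in(\lambda_{t+1},\lambda_t]$. Its component at $a$ is $\lambda_t/a-1\in[0,0.05]$ times that of $d_t$. Hence $\|\xi_t\|_{\lambda_t}\le0.05\sqrt2\,h_t$.

Starting from $u_T=0$, we construct $u_t$ backward with $\|u_t-\bar u_t\|_{\lambda_t}\le h_t/11$. Given $u_{t+1}$, the inequality $\|\cdot\|_{\lambda_t}\le\|\cdot\|_{\lambda_{t+1}}$ yields

$$\|u_{t+1}-\bar u_t-d_t\|_{\lambda_t}\le\Big(\frac{1.05}{11}+0.05\sqrt2\Big)h_t<\frac{h_t}6.$$

Lemma 3.3 gives $u_t$ and two relaxed steps from it to $u_{t+1}$. At $t=0$ we have $\lambda_0=L$, so we take $u_0=\theta^{(0)}$.

This produces $2T$ relaxed steps from $\theta^{(0)}$ to $0$. Lemma 3.1 makes them aligned. Since $\mathcal C$ is convex, Lemma 2.1 makes them exact PMM steps. ∎

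**Proof of Corollary 3.5.** Translate $\theta^*$ to $0$. Put $A=\nabla^2\mathcal C(0)$ and $E(u)=\mathcal C(u)-\mathcal C(0)-\frac12\|u\|_A^2$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on the unit ball.

As $u\to0$, we have $E=o(\|u\|^2)$, $\nabla E=o(\|u\|)$ and $\nabla^2E=o(1)$. Therefore

$$\tilde{\mathcal C}(u)=\mathcal C(0)+\tfrac12\|u\|_A^2+\chi(u/\rho)E(u)$$

satisfies Assumption A for small $\rho$.

If $\theta^{(0)}$ is close enough to $0$, its convex sublevel set for $\tilde{\mathcal C}$ lies in the open ball of radius $\rho$, where $\tilde{\mathcal C}=\mathcal C$. Apply Theorem 3.4 to $\tilde{\mathcal C}$. All steps lie in this sublevel set, and their domains can be chosen inside the ball. They are thus exact PMM steps for $\mathcal C$. ∎

## C Proofs for Section 4

**Proof of Lemma 4.1.** Put $Q=\|\theta\|_A$, $\Delta=\theta^+-\theta$ and $s=\|\Delta\|_A$. Let $z_m=\alpha_m-\alpha_{m-1}$, so that $\|z\|\le Q$ and

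$$\gamma_i:=\partial\mathcal C/\partial\alpha_i=(z_i-y_i)-(z_{i+1}-y_{i+1}).$$

*Step 1: regularity of the labels.* For $\ell=|m-m'|\ge1$,

$$|y_m-y_{m'}|\le\sum_{16^j\le\ell}2\cdot4^j+\sum_{16^j>\ell}\pi\ell\,4^{-j}\le\Big(\frac83+\frac{4\pi}3\Big)\sqrt\ell\le7\sqrt\ell. \tag{11}$$

*Step 2: a partition.* Consider the intervals obtained from $\{1,\dots,n\}$ by repeated division into 16 equal parts. Write $z_J$ for the restriction of $z$ to $J$. Call such an interval **quiet** if $|J|\ge256$ and $\|z_J\|\le|J|/512$.

The whole index set is quiet by hypothesis. Starting from it, divide an interval whenever all 16 of its parts are quiet. This ends in a partition $\mathcal P$ into quiet intervals. Each $J\in\mathcal P$ either has length 256 or has a part that is not quiet. In the second case $|J|\le2^{13}\|z_J\|$. Hence

$$W:=\Big(\sum_{J\in\mathcal P}|J|^2\Big)^{1/2}\le16\sqrt n+2^{13}Q. \tag{12}$$

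*Step 3: the gradient takes both signs.* Let $J$ be quiet, with $|J|=16\ell$ and $\ell=16^j$. In $y_m-y_{m+\ell}$, the terms of (4) with index below $j$ cancel by periodicity. Those with index above $j$ contribute at most $\pi\sqrt\ell/3$. Thus

$$\Big|y_m-y_{m+\ell}-2\sqrt\ell\cos\frac{\pi(m-1/2)}\ell\Big|\le\frac\pi3\sqrt\ell.$$

Among the first $2\ell$ indices of $J$, exactly $\ell/2$ have cosine at least $1/\sqrt2$. Over these indices,

$$\sum_m(z_m-z_{m+\ell})^2\le4\|z_J\|^2\le\ell^2/256.$$

So one of them has $|z_m-z_{m+\ell}|\le\sqrt{\ell/128}$. For this $m$, telescoping gives

$$\sum_{i=m}^{m+\ell-1}\gamma_i\le-\Big(\sqrt2-\frac\pi3-\frac1{\sqrt{128}}\Big)\sqrt\ell\le-\frac{\sqrt\ell}4.$$

The $\ell/2$ indices with cosine at most $-1/\sqrt2$ similarly give a sum of at least $\sqrt\ell/4$. With the convention $\gamma_n=0$, we conclude that

$$\sum_{i\in J}\max\{\gamma_i,0\}\ge\frac{\sqrt{|J|}}{16},\qquad\sum_{i\in J}\max\{-\gamma_i,0\}\ge\frac{\sqrt{|J|}}{16}. \tag{13}$$

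*Step 4: the step is small at the interval endpoints.* Let $\beta_i=\alpha_i^+-\alpha_i$ and $v_m=\beta_m-\beta_{m-1}$, so that $\|v\|\le s$. Put $\rho_i=\|\zeta_i\|\|\zeta_i^+-\zeta_i\|$ and $\rho_n=0$. The block condition in (2) gives $\gamma_i\beta_i\le\rho_i$. Cauchy–Schwarz gives $\sum_i\rho_i\le Qs$.

We claim that every $J\in\mathcal P$ satisfies

$$|\beta_{\max J}|\le\sqrt{|J|}\,\|v_J\|+\frac{16}{\sqrt{|J|}}\sum_{i\in J}\rho_i. \tag{14}$$

Suppose that $|\beta_{\max J}|=\sqrt{|J|}\,\|v_J\|+c$ with $c>0$. Then all $\beta_i$ with $i\in J$ have the same sign and absolute value at least $c$. Sum $\gamma_i\beta_i\le\rho_i$ over those $i\in J$ for which $\gamma_i$ has this sign. By (13), $c\sqrt{|J|}/16\le\sum_{i\in J}\rho_i$, which proves (14).

*Step 5: conclusion.* Let $\bar y$ equal $y_{\min J}$ on each $J\in\mathcal P$. By (11), $|(y-\bar y)^Tv|\le7Ws$. Summation by parts with $\beta_0=\beta_n=0$, followed by (11) and (14), gives

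$$\bar y^Tv=\sum_{J:\,\max J<n}(y_{\min J}-y_{\max J+1})\,\beta_{\max J}\le7Ws+112Qs.$$

Since $\mathcal C(\theta^+)\le\mathcal C(\theta)$,

$$s^2/2\le y^Tv-\theta^TA\Delta\le(14W+113Q)s.$$

Using (12), we obtain

$$\|\theta^+\|_A\le Q+s\le448\sqrt n+229603\,Q\le2^{18}\max\{Q,\sqrt n\}.\qquad∎$$

**Proof of Theorem 4.2.** Since $\|A\|\le4$, we have $\|\theta^{(0)}\|_A\le2\sqrt n$. For $t\le\frac1{72}\log_2n$, induction gives

$$\|\theta^{(t)}\|_A\le2^{18t+1}\sqrt n\le2n^{3/4}.$$

Indeed, the bound at $t-1$ is at most $2^{-17}n^{3/4}\le n/512$, so Lemma 4.1 applies.

Put $\eta=2\sqrt2\,n^{-1/4}$. If $\eta\ge1$, the theorem is trivial. Otherwise, (5) and the triangle inequality give

$$\frac{\mathcal C(\theta^{(t)})}{\mathcal C(\theta^{(0)})}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\ge1-4\eta\ge1-12n^{-1/4}.\qquad∎$$

## D Proofs for Section 5

**Proof of Proposition 5.1.** Let $c$ be the unit vector with $c_m=\sqrt{2/n}\cos(\pi(m-1/2)/n)$. Then $c^Ty=n/\sqrt2$. Summation by parts gives

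$$\Big|\sum_mc_m(\alpha_m-\alpha_{m-1})\Big|\le2\sin(\pi/2n)\|\theta\|\le\pi\|\theta\|/n.$$

Hence $\sqrt{2\mathcal C(\theta)}\ge n/\sqrt2-\pi\|\theta\|/n$.

By (5) and $n\ge256$, we have $\sqrt{2\mathcal C(\theta^{(0)})}\le\|y\|+2\sqrt n\le0.86n$. Halving $\mathcal C$ therefore requires $\|\theta\|\ge0.03n^2$. Since $\|\theta^{(0)}\|\le\sqrt n$, the steps must have total length $\Omega(n^2)$.

(a) Let $\delta$ be the restriction of a step $\Delta$ to the odd coordinates, or to the even coordinates. A product domain contains $\theta+\delta$, so

$$\mathcal C(\theta+\delta)\le\mathcal S(\theta+\delta)\le\mathcal C(\theta).$$

Both $\theta$ and $\theta+\delta$ are thus within $A$-distance $n$ of $\theta^*$. It follows that $\sqrt2\|\delta\|=\|\delta\|_A\le2n$. Hence $\|\Delta\|\le2n$, and $\Omega(n)$ steps are needed.

(b) The surrogate has a diagonal Hessian $D$. Since $\theta$ is interior to the domain, $D\succeq A$, and so $D_{ii}\ge2$. A step $\Delta=-\tau D^{-1}g(\theta)$ with $0\le\tau\le1$ lowers $\mathcal C$ by at least $\frac12\Delta^TD\Delta\ge\|\Delta\|^2$. The squared step lengths therefore sum to at most $n^2/2$. By Cauchy–Schwarz, $\Omega(n^2)$ steps are needed. ∎

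For the two remaining proofs, translate the minimizer to $0$, so that $g(u)=Au$. Define

$$\Gamma(\Delta)=\{\delta:\ x_m^T\delta\text{ lies between }0\text{ and }x_m^T\Delta\text{ for all }m\}.$$

This set is compact because $A\succ0$. Slightly widening its slabs gives arbitrarily small neighborhoods of $\theta+\Gamma(\Delta)$ of the form (6). By Lemma 2.1, it suffices to find aligned steps that satisfy (3) with $\Gamma=\Gamma(\Delta)$.

**Proof of Theorem 5.2.** Every $\delta\in\Gamma(\Delta)$ satisfies $\delta^TA\delta\le\delta^TA\Delta$. Hence

$$\mathcal C(u+\delta)-\mathcal C(u)\le\tfrac12\delta^T\big(g(u)+g(u+\Delta)\big). \tag{15}$$

Let $T=\log_2n$, and let $I_t$ be the set of multiples of $2^t$ in $\{1,\dots,n-1\}$. Let $\bar u_t$ be the piecewise linear interpolant of $\theta^{(0)}$ on $I_t$, with value zero at $0$ and $n$. Then $A\bar u_t$ vanishes off $I_t$. Exclude the finitely many hyperplanes on which $(A\bar u_t)_i=0$ for some $t<T$ and $i\in I_t$.

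Put $d_t=\bar u_{t+1}-\bar u_t$ for $t<T$, and $d_T=0$. For $t<T$, the vector $d_t$ is a sum of tent functions centered at the points $i\in I_t\setminus I_{t+1}$, with heights $-2^{t-1}(A\bar u_t)_i$. Its zero set is exactly $I_{t+1}$.

For $\epsilon>0$, define $u_t$ by

$$(u_t)_i=\theta_i^{(0)}\quad(i\in I_t),\qquad(Au_t)_i=-\epsilon^t(d_t)_i\quad(i\notin I_t).$$

This system has a unique solution because principal submatrices of $A$ are positive definite. We have $u_0=\theta^{(0)}$, $u_T=0$, and $u_t\to\bar u_t$ as $\epsilon\to0$.

Fix a small $\epsilon$ and put $\Delta_t=u_{t+1}-u_t$. For every $t<T$, the vector $g(u_t)$ has no zero entry, and $\Delta_t$ vanishes on $I_{t+1}$. For $i\notin I_{t+1}$, the entries $g_i(u_t)$ and $(\Delta_t)_i$ have strictly opposite signs. For these $i$, we also have $g_i(u_{t+1})=O(\epsilon^{t+1})$, while $|g_i(u_t)|$ is at least of order $\epsilon^t$. By (15), condition (3) holds for $(u_t,\Delta_t)$.

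It remains to make the idle coordinates move. For $i\in I_t$, replace $(u_t)_i$ by

$$(u_t')_i=(u_t)_i-\eta\sum_{j<t}\operatorname{sign}g_i(u_j),$$

and leave the other entries unchanged. This keeps $u_0$ and $u_T$ fixed. For small $\eta>0$, all the new steps $\Delta_t'$ are aligned.

Suppose that (3) fails for some $t$ along a sequence $\eta\to0$, at nonzero points $\delta_\eta$. Alignment gives

$$g(u_t')^T\delta_\eta\le-\min_i|g_i(u_t')|\,\|\delta_\eta\|.$$

The minimum stays bounded away from zero, so failure of descent keeps $\|\delta_\eta\|$ bounded away from zero. A limit point of $\delta_\eta$ then violates (3) for $(u_t,\Delta_t)$, a contradiction. ∎

**Proof of Proposition 5.3.** Consider a stage of the construction in Theorem 3.4, in the notation of Lemma 3.3. We have $\|\bar u\|_A^2\le\|A\bar u\|^2/\mu\le\kappa\lambda h^2$, and therefore

$$\|u\|_A^2\le(12/11)^2\kappa\lambda h^2\le1.2\kappa\lambda h^2.$$

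Each of the two steps lowers $\frac12\|\cdot\|_A^2$ by more than $0.003\lambda h^2$. Hence every relaxed step $\theta\to\theta+\Delta$ of the construction satisfies

$$\|\theta+\Delta\|_A<(1-0.0025/\kappa)\|\theta\|_A.$$

This strict inequality survives the small perturbation in Lemma 3.1.

Let $0\ne\delta\in\Gamma(\Delta)$. Since $\|\delta\|_A\le\|\Delta\|_A$, we can write $\delta=\tau\Delta'$ with $0<\tau\le1$ and $\|\Delta'\|_A=\|\Delta\|_A$. The hypothesis gives

$$\|\Delta'-\Delta\|_A\le10^{-3}\|\Delta\|_A/\kappa\le0.002\|\theta\|_A/\kappa.$$

Thus $\|\theta+\Delta'\|_A<\|\theta\|_A$, and convexity gives (3).

For Gaussian data, almost surely $A/M\to\Sigma$ and the sequence $(x_m)$ is dense in $\mathbb R^p$. Fix $\epsilon>0$. Every pair of Euclidean unit vectors at distance at least $\epsilon$ satisfies $(x_m^Tu)(x_m^Tv)<0$ for some $m$. These pairs form a compact set, so finitely many data points separate all of them. The largest angle between unseparated directions therefore tends to zero as $M\to\infty$. Since $\kappa$ stays bounded, the hypothesis holds for all large $M$. ∎
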